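\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}

\title{A Short Proof of Distributed Non-Bayesian Learning\\ in Games with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the learning rule of Huang, Lei and Hong for games with an unknown parameter. Their main theorem states that the beliefs concentrate on the true parameter, with an exponent equal to the network divergence at the Nash equilibrium. We give a short proof under the same assumptions. We first show that each log-belief ratio is, to leading order, the network divergence accumulated along the path of play, which identifies the true parameter at once. We then obtain the exponent from a compactness argument for time averages. Convergence of the strategy profiles, on which the original proof rests, is not needed. A separate example shows that it can fail under the stated assumptions.
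\end{abstract}

\section{Introduction}
Players in markets and traffic networks often have to learn their environment from the costs that their own decisions produce. When no central observer is available, they can pool their evidence through a non-Bayesian rule \cite{jadbabaie}. For independent and identically distributed (i.i.d.) signals, rules that average log-beliefs are well understood \cite{lalitha,nedic}. In particular, \cite{lalitha} showed that a false parameter is rejected with an exponent given by the network divergence, a weighted mean of the agents' Kullback--Leibler (KL) divergences.

In a game the signals are not i.i.d., since they depend on the strategies. For centralized Bayesian learning, Wu, Amin and Ozdaglar \cite{wu} argue in three stages: the beliefs converge, hence the strategies converge, hence the signals are asymptotically i.i.d. Huang, Lei and Hong \cite{hlh} introduced a distributed rule with tempered likelihoods and followed the same order to reach their main result, \cite[Theorem 3]{hlh}. They construct a limiting belief from a supermartingale and a mixing estimate, and invoke a stochastic approximation theorem for the strategies. They then couple the log-likelihood ratios to an i.i.d.\ sequence by quantile transforms, apply the strong law of large numbers, and convert it to a weighted law. Later work on distributed optimization \cite{yang} builds on their belief analysis. We know of no other proof of their theorem.

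In this paper we prove that theorem without showing that the strategies converge and without any comparison with i.i.d.\ signals. The contributions are the following.
\begin{itemize}
\item We derive one asymptotic formula for the log-belief ratios, valid along any slowly varying path of play. Concentration on the true parameter follows in three lines, before the game is analyzed at all.
\item We evaluate this formula by showing that the strategies converge in time average. This fact is an instance of the ergodic theory of stochastic approximation due to Bena\"im and Schreiber \cite{bs} and Faure and Roth \cite{fr}. We prove it directly, without invariant measures.
\item We show that time averages are the right notion here. The intermediate claim that the strategies converge, \cite[Theorem 2]{hlh}, is false as stated. In the setting of the main theorem it becomes true if the equilibrium is Lyapunov stable.
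\end{itemize}
The whole proof of the main theorem is in Sections \ref{s:belief}--\ref{s:true}. The last item is treated in Section \ref{s:last} and plays no part in it.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\Delta(\Theta)$ for the probability simplex over $\Theta$, and $\delta_\theta$ for the point mass at $\theta$. For densities $p$ and $q$, $D_{KL}(p\|q)=\int p\log(p/q)\ge0$.

\section{Problem Formulation}
The model and Assumptions \ref{a1}--\ref{a6} are those of \cite{hlh}, with the same numbering. Each agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i$ from a compact convex subset $\X_i$ of a Euclidean space. The strategy profile is $x=(x_i,x_{-i})\in\X=\prod_i\X_i$. The cost $u_i(x,\theta)$ involves a parameter in $\Theta=\{\theta_1,\dots,\theta_M\}$, whose true value $\theta^*$ is unknown. Agent $i$ observes a noisy cost $y_i$ with mean $u_i(x,\theta)$ and density $f_i(y_i|x,\theta)$ with respect to a fixed measure $dy_i$.

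\begin{assumption}\label{a1}
Each $f_i(y_i|x,\theta)$ is continuous in $x$, and there is $L>0$ such that
\[
\left|\log\frac{f_i(y_i|x,\theta')}{f_i(y_i|x,\theta'')}\right|\le L\qquad\text{for all } i,\ y_i,\ x,\ \theta',\ \theta''.
\]
\end{assumption}
Where both densities vanish, the log-ratio is taken to be $0$.

\begin{assumption}\label{a2}
For each $\theta\ne\theta^*$, some agent $i$ has $D_{KL}(f_i(\cdot|x,\theta^*)\|f_i(\cdot|x,\theta))>0$ at every $x\in\X$.
\end{assumption}

The agents communicate over an undirected graph with a nonnegative weight matrix $W=[w_{ij}]$, where $w_{ij}>0$ exactly when $j$ is a neighbor of $i$.

\begin{assumption}\label{a3}
The graph is connected, and all rows and columns of $W$ sum to $1$.
\end{assumption}

We use only three consequences of this assumption: for $v\in\mathbb R^N$,
\begin{equation}\label{W}
\mathbf 1^{\top}Wv=\mathbf 1^{\top}v,\qquad \|Wv\|\le\|v\|,\qquad \ker(W-I)=\mathbb R\mathbf 1 .
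\end{equation}
The first restates the column sums. The second follows by summing $(Wv)_i^2\le\sum_jw_{ij}v_j^2$ over $i$. For the third, if $Wv=v$, then every neighbor of a node maximizing $v_i$ is also a maximizer, so $v$ is constant.

\section{Algorithm Design}
For a belief $\nu\in\Delta(\Theta)$, the expected cost and the best response of agent $i$ are
\[
u_i(x,\nu)=\sum_{\theta\in\Theta}\nu(\theta)u_i(x,\theta),\qquad
\BR_i(x_{-i},\nu)=\arg\min_{x_i\in\X_i}u_i(x_i,x_{-i},\nu).
\]

\begin{algo}[Huang, Lei and Hong \cite{hlh}]\label{alg}
Fix non-increasing step sizes $\alpha^{(t)}$, a profile $x^{(0)}\in\X$, and uniform beliefs $\mu_i^{(0)}$. At time $t\ge0$, agent $i$ observes $y_i^{(t)}$ and sets
\begin{align}
b_i^{(t)}(\theta)&\propto f_i(y_i^{(t)}|x^{(t)},\theta)^{\alpha^{(t)}}\mu_i^{(t)}(\theta),\label{bayes}\\
\mu_i^{(t+1)}(\theta)&\propto\prod_{j=1}^N b_j^{(t)}(\theta)^{w_{ij}},\label{pool}\\
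x_i^{(t+1)}&\in(1-\alpha^{(t)})x_i^{(t)}+\alpha^{(t)}\BR_i(x_{-i}^{(t)},\mu_i^{(t+1)}),\label{play}
\end{align}
where $\propto$ denotes normalization over $\Theta$.
\end{algo}

Let $\F_t$ be the history before the costs at time $t$ are drawn. Thus $x^{(t)}$ is $\F_t$-measurable, and $y_i^{(t)}$ has conditional density $f_i(\cdot|x^{(t)},\theta^*)$ given $\F_t$. The costs of different agents may be dependent.

\section{Main Results}
We treat the beliefs first and the strategies second, and then combine the two.

\subsection{Belief Convergence}\label{s:belief}
\begin{assumption}\label{a4}
$0<\alpha^{(t)}<1$, $\sum_t\alpha^{(t)}=\infty$, and $\sum_t(\alpha^{(t)})^2<\infty$.
\end{assumption}

Put $s_T=\sum_{t<T}\alpha^{(t)}$. Since $s_T\to\infty$, we have $\sum_{t<T}\alpha^{(t)}\gamma_t=o(s_T)$ whenever $\gamma_t\to0$. The network divergence at a profile $x$ is
\[
Z_\theta(x)=\frac1N\sum_{j=1}^N D_{KL}\big(f_j(\cdot|x,\theta^*)\,\|\,f_j(\cdot|x,\theta)\big).
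\]

\begin{lem}\label{lem}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold. For all $\theta\in\Theta$ and $i\in\mathcal N$, the function $Z_\theta$ is continuous and
\begin{equation}\label{formula}
\log\frac{\mu_i^{(T)}(\theta^*)}{\mu_i^{(T)}(\theta)}=\sum_{t<T}\alpha^{(t)}Z_\theta(x^{(t)})+o(s_T)\qquad a.s.
\end{equation}
\end{lem}

\begin{proof}
Fix $\theta$, and let
\[
z_i(y,x)=\log\frac{f_i(y|x,\theta^*)}{f_i(y|x,\theta)},\qquad D_i(x)=\int z_i(y,x)f_i(y|x,\theta^*)\,dy .
\]
The vector $D=(D_i)_i$ is continuous, and so is its average $Z_\theta$. Indeed,
\[
|D_i(x')-D_i(x)|\le L\int|f_i(y|x',\theta^*)-f_i(y|x,\theta^*)|\,dy+\int|z_i(y,x')-z_i(y,x)|f_i(y|x,\theta^*)\,dy .
\]
As $x'\to x$, the first integral tends to $0$ because pointwise convergence of densities to a density implies $L^1$ convergence (Scheff\'e's lemma). The second tends to $0$ by bounded convergence.

Let $\ell^{(t)}\in\mathbb R^N$ collect the log-belief ratios at time $t$, and let $\xi_i^{(t)}=z_i(y_i^{(t)},x^{(t)})-D_i(x^{(t)})$. The normalizations in \eqref{bayes} and \eqref{pool} cancel, so
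\[
\ell^{(t+1)}=W\big(\ell^{(t)}+\alpha^{(t)}\xi^{(t)}+v^{(t)}\big),\qquad v^{(t)}:=\alpha^{(t)}D(x^{(t)}),\qquad \ell^{(0)}=0 .
\]
Hence $\ell^{(t)}=m^{(t)}+d^{(t)}$, where $m^{(0)}=d^{(0)}=0$ and
\[
m^{(t+1)}=W(m^{(t)}+\alpha^{(t)}\xi^{(t)}),\qquad d^{(t+1)}=W(d^{(t)}+v^{(t)}).
\]

\noindent\textbf{Step 1}: The noise $m^{(t)}$ is bounded. Since $\E[\xi^{(t)}|\F_t]=0$ and $|z_i|\le L$, \eqref{W} gives
\[
\E\big[\|m^{(t+1)}\|^2\,\big|\,\F_t\big]\le\|m^{(t)}\|^2+NL^2(\alpha^{(t)})^2 .
\]
Thus $\|m^{(t)}\|^2+NL^2\sum_{\tau\ge t}(\alpha^{(\tau)})^2$ is a nonnegative supermartingale, and so it is almost surely bounded.

\smallskip
\noindent\textbf{Step 2}: Each entry of $d^{(T)}$ is within $o(s_T)$ of the average entry. Subtracting consecutive instances of the recursion for $d$, and using \eqref{W} and then the monotonicity of $\alpha^{(t)}$, we get
\begin{align*}
\|d^{(T+1)}-d^{(T)}\|&\le\|v^{(0)}\|+\sum_{t=1}^T\|v^{(t)}-v^{(t-1)}\|\\
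&\le2\alpha^{(0)}L\sqrt N+\sum_{t=1}^T\alpha^{(t)}\|D(x^{(t)})-D(x^{(t-1)})\| .
\end{align*}
This is $o(s_T)$, because $D$ is uniformly continuous and $x^{(t)}-x^{(t-1)}\to0$ by \eqref{play}. Therefore $(W-I)d^{(T)}=d^{(T+1)}-d^{(T)}-Wv^{(T)}=o(s_T)$. As $W-I$ annihilates $\mathbf 1$ and is injective on $\mathbf 1^\perp$, the component of $d^{(T)}$ in $\mathbf 1^\perp$ is $o(s_T)$, as claimed.

\smallskip
By the first identity in \eqref{W}, the average entry of $d^{(T)}$ is exactly the sum in \eqref{formula}.
\end{proof}

The linear recursion for log-ratios is standard \cite{lalitha,hlh}, and the supermartingale in Step 1 is the device of Robbins and Siegmund \cite{rs}.

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold. Then, almost surely, $\mu_i^{(t)}\to\delta_{\theta^*}$ for every $i\in\mathcal N$.
\end{thm}

\begin{proof}
Let $\theta\ne\theta^*$. By Assumption \ref{a2}, the continuous function $Z_\theta$ has a positive minimum on the compact set $\X$. So the right side of \eqref{formula} tends to $+\infty$, and $\mu_i^{(T)}(\theta)\to0$.
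\end{proof}

The common limiting belief, denoted by $\mu$ in \cite{hlh}, is therefore $\mu=\delta_{\theta^*}$.

\subsection{Strategy Convergence}\label{s:strategy}
\begin{assumption}\label{a5}
For each $i$ and $\theta$, the cost $u_i(\cdot,\theta)$ is continuous on $\X$ and strictly convex in $x_i$.
\end{assumption}

Each best response is then unique. It is also continuous in $(x_{-i},\nu)$, since a limit of minimizers of the jointly continuous expected cost is a minimizer. By compactness it is uniformly continuous. The best-response dynamics under $\mu$ is
\begin{equation}\label{ode}
\dot{\bar x}=h(\bar x),\qquad h_i(x):=\BR_i(x_{-i},\mu)-x_i .
\end{equation}

\begin{assumption}\label{a6}
Every solution $\bar x:[0,\infty)\to\X$ of \eqref{ode} converges to $x^*=x^*(\mu)$, the Nash equilibrium of the game with costs $u_i(\cdot,\mu)$.
\end{assumption}

We do not require $h$ to be Lipschitz, solutions to be unique, or $x^*$ to be stable.

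\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a6} hold. Then, almost surely, for every continuous $g:\X\to\mathbb R$,
\[
\lim_{T\to\infty}\frac1{s_T}\sum_{t<T}\alpha^{(t)}g(x^{(t)})=g(x^*).
\]
\end{thm}

\begin{proof}
Fix a sample path on which all beliefs tend to $\mu$. By \eqref{play} and the uniform continuity of $\BR_i$,
\[
x^{(t+1)}=x^{(t)}+\alpha^{(t)}\big(h(x^{(t)})+o(1)\big).
\]
Let $X:[0,\infty)\to\X$ be the piecewise linear curve with $X(s_t)=x^{(t)}$. It is Lipschitz. Since $\alpha^{(t)}\to0$ and $h$ is uniformly continuous, $\dot X(s)-h(X(s))\to0$ as $s\to\infty$ off the grid $\{s_t\}$. Applying the Arzel\`a--Ascoli theorem and passing to the limit in the integrated form of this relation, we obtain:
\begin{itemize}
\item[$(\ast)$] If $r_n\to\infty$, then a subsequence of $X(r_n+\cdot)$ converges, uniformly on bounded intervals, to a solution of \eqref{ode}.
\end{itemize}

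Fix $\varepsilon>0$. We claim that the Lipschitz function
\[
F(s)=\int_0^s\big(g(X(r))-g(x^*)-\varepsilon\big)\,dr
\]
is bounded above. If not, let $r_n'$ be the first time at which $F=2n$, and let $r_n$ be the last earlier time at which $F=n$. Then $F\ge F(r_n)$ on $[r_n,r_n']$. Since $F$ is Lipschitz, both $r_n$ and $r_n'-r_n$ tend to infinity. The solution $\bar x$ supplied by $(\ast)$ thus satisfies
\[
\int_0^s\big(g(\bar x(r))-g(x^*)-\varepsilon\big)\,dr\ge0\qquad\text{for all }s\ge0 .
\]
This is impossible, because the integrand tends to $-\varepsilon$ by Assumption \ref{a6}.

Hence $\limsup_{s\to\infty}s^{-1}\int_0^sg(X(r))\,dr\le g(x^*)+\varepsilon$. Letting $\varepsilon\to0$ and applying the same bound to $-g$ shows that these averages tend to $g(x^*)$. Finally, $\int_{s_t}^{s_{t+1}}g(X(r))\,dr=\alpha^{(t)}(g(x^{(t)})+o(1))$ by the uniform continuity of $g$, and the result follows by summation.
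\end{proof}

Property $(\ast)$ is the usual starting point of the ODE method (see, e.g., \cite{benaim}), and the choice of $r_n$ is in the spirit of Riesz's rising sun lemma \cite{riesz}. Given Theorem \ref{t1}, Theorem \ref{t2} could also be deduced from the general result \cite[Theorem 3.2]{fr}, whose proof uses invariant measures on path space and Poincar\'e recurrence.

\subsection{Convergence to the True Parameter}\label{s:true}
We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 3]{hlh}}]\label{t3}
Under Assumptions \ref{a1}--\ref{a6}, the beliefs of Algorithm \ref{alg} satisfy, for all $i\in\mathcal N$ and $\theta_k\in\Theta$,
\[
\lim_{T\to\infty}\frac{1}{\sum_{t=1}^T\alpha^{(t)}}\log\frac{\mu_i^{(T+1)}(\theta^*)}{\mu_i^{(T+1)}(\theta_k)}
=\frac1N\sum_{j=1}^ND_{KL}\big(f_j(\cdot|x^*(\mu),\theta^*)\,\|\,f_j(\cdot|x^*(\mu),\theta_k)\big)\qquad a.s.
\]
Moreover, $\mu_i^{(t)}(\theta^*)\to1$ almost surely.
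\end{thm}

\begin{proof}
Divide \eqref{formula} at time $T+1$ by $s_{T+1}$, and apply Theorem \ref{t2} with $g=Z_{\theta_k}$. The limit is $Z_{\theta_k}(x^*)$. It is unchanged when $s_{T+1}$ is replaced by $\sum_{t=1}^T\alpha^{(t)}=s_{T+1}-\alpha^{(0)}$. The last assertion is Theorem \ref{t1}.
\end{proof}

\begin{remark}
The argument in \cite{hlh} uses two inputs that its assumptions do not provide. The first is geometric mixing of $W$, which fails for the admissible matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The second is a stochastic approximation theorem for Lipschitz fields with asymptotically stable equilibria. The proof above needs neither, so Theorem \ref{t3} holds exactly as stated there.
\end{remark}

\subsection{Convergence of the Last Iterate}\label{s:last}
The proof of the main theorem is complete. This part settles the separate question of whether $x^{(t)}$ itself converges. Call $x^*$ \emph{Lyapunov stable} if for every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that all solutions of \eqref{ode} with $\|\bar x(0)-x^*\|\le\delta$ stay within distance $\varepsilon$ of $x^*$.

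\begin{prop}
Let Assumptions \ref{a1}--\ref{a6} hold, and let $x^*$ be Lyapunov stable. Then $x^{(t)}\to x^*$ almost surely.
\end{prop}

\begin{proof}
Let $\rho(s)=\|X(s)-x^*\|$. Theorem \ref{t2} with $g(x)=\|x-x^*\|$ gives $\liminf\rho=0$. Suppose that $\limsup\rho>2\varepsilon>0$, and take $\delta$ as above. There are intervals $[r_n,r_n']$ with $r_n\to\infty$, $\rho(r_n)=\delta$, $\rho(r_n')=2\varepsilon$, and $\rho\ge\delta$ in between. By stability, the solution given by $(\ast)$ stays within $\varepsilon$ of $x^*$, which forces $r_n'-r_n\to\infty$ along the subsequence. That solution then stays at distance at least $\delta$ from $x^*$ forever, contradicting Assumption \ref{a6}.
\end{proof}

Stability cannot be dropped. A vanishing perturbation can drive an orbit around a homoclinic loop again and again. This mechanism is well known (see \cite[Section 3.3]{fr} and \cite[Section 3]{bht} for related examples), and we realize it in a game.

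\begin{prop}
There is a three-agent instance satisfying Assumptions \ref{a1}--\ref{a6}, with Lipschitz best responses, in which $x^{(t)}$ converges on no sample path.
\end{prop}

\begin{proof}
Let $0<\eta\le1/28$, $\Theta=\{0,\eta\}$, $\theta^*=0$, $w_{ij}=1/3$, and $\alpha^{(t)}=\eta/(t+1)$. Write $x=(a,b,c)\in[0,1]^2\times[-1,2]$, and start from $(0,0,1)$. With $\sigma(c)=\min\{1,\max\{0,8c\}\}$, take
\[
u_1=(a-\sigma(c))^2,\qquad u_2=(b-a)^2+\theta,\qquad u_3=(c-a+b-\theta)^2,
\]
and $f_i(y|x,\theta)=\frac12e^{-|y-u_i(x,\theta)|}$. Assumptions \ref{a1}--\ref{a5} hold, with $L=7\eta\le1/4$ and with agent $2$ identifying $\theta^*$. The dynamics \eqref{ode} and the strategy update are given by
\[
h(x)=(\sigma(c)-a,\ a-b,\ a-b-c),\qquad x^{(t+1)}=x^{(t)}+\alpha^{(t)}\big(h(x^{(t)})+(0,0,p_t)\big),
\]
where $p_t=\eta\,\mu_3^{(t+1)}(\eta)\in(0,\eta)$. The only zero of $h$ is $x^*=0$. All agents hold the same belief, and its log-ratio changes by at most $\alpha^{(t)}/4$ at step $t$. Hence
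\begin{equation}\label{slow}
p_{t+1}\ge(1-\alpha^{(t)}/4)\,p_t .
\end{equation}
Let $S=\{x\in\X:c\ge1/8\}$ and $R=\{x\in\X:c<0,\ 2a<b\}$.

\smallskip
\noindent\textbf{Step 1}: Assumption \ref{a6} holds, and every solution of \eqref{ode} starting in $S$ enters $R$.

Suppose that a solution has $c>0$ at all large times. Since $\frac{d}{ds}(b-c)=c$, the Lipschitz function $c$ is integrable, so $c\to0$ and then $a,b\to0$. Eventually $\sigma(c)=8c$, and the system is linear with eigenvalues $1$ and $-2\pm\sqrt5$. Only $-2-\sqrt5$ is negative, so $a=O(e^{-4s})$. But $e^sa$ is nonnegative and eventually strictly increasing, a contradiction.

As long as $c\le0$, the solution from $(a_0,b_0,c_0)$ is
\begin{equation}\label{explicit}
e^{-s}\big(a_0,\ b_0+a_0s,\ c_0+(a_0-b_0)s-a_0s^2/2\big).
\end{equation}
If $c$ is never positive, this gives convergence to $0$. If $c$ is positive at some time, restart the clock at its next zero. There $a_0>0$ and $a_0-b_0=\dot c\le0$, so \eqref{explicit} holds from then on. The solution therefore enters $R$ and tends to $0$.

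\smallskip
\noindent\textbf{Step 2}: For small $\eta$, every visit of the iterates to $S$ is followed by a visit to $R$.

Otherwise there are $\eta_n\to0$ and sequences of iterates that start in $S$ and avoid $R$, with step sizes and perturbations at most $\eta_n$. As in $(\ast)$, a subsequence of their interpolations converges to a solution of \eqref{ode}. This solution starts in the closed set $S$ and avoids the relatively open set $R$, contrary to Step 1. Fix such a small $\eta$.

\smallskip
\noindent\textbf{Step 3}: Every visit to $R$ is followed by a visit to $S$.

Write $x^{(t)}=(a_t,b_t,c_t)$, $q_t=2b_t-a_t$, and $\alpha=\alpha^{(t)}$. After a visit to $R$, as long as $c_t\le0$, we have $a_{t+1}=(1-\alpha)a_t$ and $b_{t+1}=(1-\alpha)b_t+\alpha a_t$. So $2a_t\le b_t$ persists, and
\begin{equation}\label{quiet}
q_{t+1}\le(1-\alpha/3)q_t,\qquad q_t/3\le b_t-a_t\le q_t,\qquad c_{t+1}=(1-\alpha)c_t+\alpha(p_t-b_t+a_t).
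\end{equation}
Suppose that $c_t\le0$ forever. Then $q_t/p_t\to0$ by \eqref{slow} and \eqref{quiet}. Put $\pi_t=\prod_{\tau<t}(1-\alpha^{(\tau)})$, so that $p_t\ge p_0\pi_t$. For large $t$ we get $c_{t+1}/\pi_{t+1}\ge c_t/\pi_t+\alpha p_0/2$, whence $c_t/\pi_t\to+\infty$, a contradiction.

At the first $t$ with $c_{t+1}>0$, \eqref{quiet} gives $q_t<3p_t$, and hence $q_{t+1}<3p_{t+1}$ by \eqref{slow}. So $U:=a-2b+4c+3p$ is positive at time $t+1$. Outside $S$ we have $\sigma(c)\ge8c$, so the update and \eqref{slow} give $U_{\tau+1}\ge(1+\alpha^{(\tau)})U_\tau$ whenever $x^{(\tau)}\notin S$. Since $U$ is bounded, the iterates must reach $S$.

\smallskip
As $x^{(0)}\in S$, the iterates visit both $S$ and $R$ infinitely often. These sets are a positive distance apart, so $x^{(t)}$ does not converge.
\end{proof}

\section{Conclusion}
We derived the learning theorem of Huang, Lei and Hong from two facts: the log-belief ratios accumulate the network divergence along the path of play, and the time averages of that path concentrate at the Nash equilibrium. The first fact identifies the true parameter, and the second gives the exponent. Convergence of the strategies themselves is not needed. It holds when the equilibrium is Lyapunov stable and can fail otherwise.

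\end{document}
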